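\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Non-uniqueness of weak solutions and a sharp uniqueness criterion for three-dimensional chemotaxis models with superlinear consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chemotaxis-consumption model
$$\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c}$$
in a smooth bounded domain of $\R^3$, with no-flux boundary conditions, $s>1$ and a bilinear control $f\in L^q$, $q>5/2$. Its optimality theory rests on a regularity criterion, because weak solutions were not known to be unique. We prove that in the energy class they are not. For every $s>1$ we construct data $(u^0,v^0)\in L^s\times(H^1\cap L^\infty)$, smooth except at one point, from which a continuum of weak solutions starts. This happens for $f=0$, and for every control vanishing in a fixed ball around that point. On an initial time interval these solutions are strong for positive times, are continuous in the energy space, and satisfy $u^s\in L^{5/2,\infty}$. We also prove that, for any data in this class, at most one weak solution satisfies $u^s\in L^{5/2}$. Thus $5/2$ is the exact threshold for uniqueness. The datum $v^0$ of our example is discontinuous at the singular point, and the case $s=1$ is not covered.
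\end{abstract}

\noindent{\bf Key words.} chemotaxis, consumption, weak solutions, non-uniqueness, uniqueness criterion, bilinear control.

\smallskip
\noindent{\bf MSC codes.} 35A02, 35K51, 35Q92, 49J20, 92C17.

\section{Introduction}

Cells that move towards a substance which they also consume are described by one of the models of Keller and Segel \cite{KS}. Let $\Omega\subset\R^3$ be a bounded domain, $T>0$ and $Q=(0,T)\times\Omega$. If $u$ is the cell density and $v$ the chemical concentration, the model with a power consumption law and a bilinear control $f$, acting in $\Omega_c\subset\Omega$, is
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c},\\[2pt]
\partial_\nu u|_{\partial\Omega}=\partial_\nu v|_{\partial\Omega}=0,\qquad u(0)=u^0,\quad v(0)=v^0.
\end{array}\right.
\end{equation}

We first recall what is known for $f=0$; see also the survey \cite{LW1}. For $s=1$, global classical solutions with small $\|v^0\|_{L^\infty}$ were obtained in \cite{Tao}. Eventually smooth weak solutions with large data were obtained in \cite{TW,LW2}. Recently Shi, Wang and Yang \cite{SWY} showed that, for $s=1$, smooth compatible data of any size give a global classical solution in any dimension. The term $-u^sv$ was studied by Corr\^ea Vianna Filho and Guill\'en-Gonz\'alez \cite{CG1}, who proved global existence of weak solutions in $3$D and uniqueness in $2$D. For $s>1$ their solutions take values in the energy space $L^s\times(H^1\cap L^\infty)$.

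For the controlled problem, weak solutions were constructed in \cite{CG2}. In $3$D the uniqueness of weak solutions was not available, so it was not known whether a control determines a state. The usual remedy, following Casas \cite{Casas}, is to minimize only over states that satisfy a regularity criterion; see \cite{GMR,LV,GMRV}. For \eqref{P} this was done by Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GC}. For regular data, they showed that a weak solution with
\begin{equation}\label{crit}
u^s\in L^q(Q),\qquad q>5/2,
\end{equation}
is the unique strong solution, and they derived optimal controls and Lagrange multipliers from this fact. They also observed that their method stops at $5/2$. Two questions remain. Can uniqueness really fail? If it can, is $5/2$ the exponent at which it fails? We answer both in the affirmative, for every $s>1$ and data in the energy space.

The closest earlier result for chemotaxis is due to Luongo and Pappalettera \cite{LP}. They prove non-uniqueness of mild solutions of the scalar, parabolic-elliptic Keller--Segel equation from singular data, using a spectral instability in the spirit of \cite{JS}. That equation describes self-attraction and has solutions that blow up. In \eqref{P}, by contrast, the cells destroy the signal that attracts them, and there is a coercive energy. Non-uniqueness of another kind for cross-diffusion systems is found in \cite{CJSY}. We do not know of an earlier example for a chemotaxis-consumption system.

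We use no spectral analysis. Our data consist of infinitely many widely separated scales, each of which decides the fate of the next. This idea comes from the work of Coiculescu and Palasek \cite{CP} on the Navier--Stokes equations. For those equations, a cascade is combined with a shooting argument in \cite{HQSZ}, and non-unique solutions are transferred to bounded domains by gluing in \cite{ABC}. The new ingredient here is the mechanism that couples consecutive scales, which relies on the superlinear consumption.

\subsection{Main contributions of the paper}

The standing hypotheses are:
\begin{equation}\label{hyp}
\begin{array}{c}
\Omega\subset\R^3\text{ is a bounded domain of class }C^\infty,\quad \Omega_c\subset\Omega\text{ is open},\\
s>1,\qquad 5/2<q<3,\qquad f\in L^q(Q).
\end{array}
\end{equation}
Since $Q$ is bounded, the restriction $q<3$ excludes no control. Let
$$X_p=\{w\in L^p(0,T;W^{2,p}(\Omega)):\partial_tw\in L^p(Q)\},\qquad p_s=\min\Big\{2,\frac{5s}{3+s}\Big\}.$$
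We use the solution concepts of \cite{GC}, with initial data in the energy space.

\begin{definition}[Weak and strong solutions]\label{def}
Let $u^0\in L^s(\Omega)$ and $v^0\in H^1(\Omega)\cap L^\infty(\Omega)$ be nonnegative. A \emph{weak solution} of \eqref{P} is a nonnegative pair $(u,v)$ such that
\begin{gather*}
u\in L^\infty(0,T;L^s)\cap L^{5s/3}(Q)\cap L^{p_s}(0,T;W^{1,p_s}),\qquad \partial_tu\in L^{p_s}(0,T;(W^{1,p_s'})'),\\
v\in L^\infty(Q)\cap L^\infty(0,T;H^1)\cap L^4(0,T;W^{1,4})\cap L^2(0,T;H^2),\qquad\partial_tv\in L^{5/3}(Q),
\end{gather*}
the initial data are attained, the problem for $u$ holds in variational form, and the problem for $v$ holds almost everywhere. A solution is \emph{strong} on a time interval if $u,v\in X_q$ on that interval.\hfill$\square$
\end{definition}

Our first result concerns the uncontrolled equations in the whole space. We write
$$\varrho=\varrho(t,x)=(|x|^2+|t|)^{1/2}.$$

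\begin{theorem}[Non-uniqueness in $\R^3$]\label{thm1}
Let $s>1$. There are constants $A,C>0$ and radial functions $u^0,v^0\ge0$, smooth in $\R^3\setminus\{0\}$, with $u^0$ and $v^0-A$ compactly supported, for which the system
\begin{equation}\label{E}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv
\end{equation}
has pairwise different nonnegative radial solutions $(\bar u_\theta,\bar v_\theta)$, $\theta\in[0,1]$, with initial data $(u^0,v^0)$. They are classical in $([0,\infty)\times\R^3)\setminus\{(0,0)\}$ and satisfy
\begin{equation}\label{bounds}
|\bar v_\theta-A|\le A/2,\qquad |D^j\bar u_\theta|\le C\varrho^{-2/s-j},\qquad |D^j\bar v_\theta|\le C\varrho^{-j}\qquad(j=0,1,2).
\end{equation}
Each of them is the limit, locally uniformly for $t>0$, of global classical solutions with smooth data whose difference from $(u^0,v^0)$ tends to zero in $L^s\times H^1$.
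\end{theorem}

The second result, which is the main one, concerns problem \eqref{P}.

\begin{theorem}[Non-uniqueness of weak solutions]\label{thm2}
Assume \eqref{hyp} and let $B(x_0,r_0)\subset\Omega$. There are nonnegative data $u^0\in L^s(\Omega)$ and $v^0\in H^1(\Omega)\cap L^\infty(\Omega)$, smooth in $\overline\Omega\setminus\{x_0\}$ and independent of $T$ and $f$, with the following property.

Suppose that $f1_{\Omega_c}=0$ in $(0,T)\times B(x_0,r_0)$, as is the case for $f=0$. Then \eqref{P} has weak solutions $(u_\theta,v_\theta)$, $\theta\in[0,1]$, no two of which coincide on any interval $(0,\tau)$. Moreover, there are $T_0\in(0,T]$ and $C>0$ such that, for every $\theta$:
\begin{enumerate}
\item $(u_\theta,v_\theta)$ is strong on $(\tau,T_0)$ for each $\tau\in(0,T_0)$;
\item $(u_\theta,v_\theta)\in C([0,T_0];L^s(\Omega)\times H^1(\Omega))$;
\item $u_\theta^s\le C/(|x-x_0|^2+t)$ in $(0,T_0)\times\Omega$. In particular, on this set $u_\theta^s$ belongs to $L^{5/2,\infty}$, and to $L^r$ for all $r<5/2$.
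\end{enumerate}
\end{theorem}

\begin{remark}
By items 1 and 2, the solutions obey the energy balance of strong solutions on $(0,T_0)$, and the energy has no jump at $t=0$. An energy inequality therefore cannot select one of them. By the last assertion of Theorem \ref{thm1}, neither can the requirement of being a limit of smooth solutions in $\R^3$.\hfill$\square$
\end{remark}

\begin{remark}
If $\Omega_c$ is not dense in $\Omega$, the ball can be chosen disjoint from $\Omega_c$. Then, for one fixed pair of initial data, \emph{every} control has a continuum of states. Even an optimal control need not determine the optimal state. Indeed, minimize a tracking cost with a control penalty over all weak solutions, and take as desired state one of the solutions with $f=0$. The minimum is zero and the only optimal control is $f=0$. This control also produces a continuum of states of positive cost.\hfill$\square$
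\end{remark}

The third result shows that item 3 cannot be improved. It extends the uniqueness given by \eqref{crit} to the endpoint exponent and to all data in the energy space.

\begin{theorem}[Uniqueness criterion]\label{thm3}
Assume \eqref{hyp} and let $u^0\in L^s(\Omega)$ and $v^0\in H^1(\Omega)\cap L^\infty(\Omega)$ be nonnegative. Then \eqref{P} has at most one weak solution with $u^s\in L^{5/2}(Q)$.
\end{theorem}

Thus, for data in the energy space, the condition $u^s\in L^r(Q)$ defines a uniqueness class for all $T$ if and only if $r\ge5/2$.

\begin{remark}
The datum $v^0$ of Theorem \ref{thm2} belongs to $W^{2-2/r,r}(\Omega)$ for all $r\in(1,5/2)$, since the proof gives $v_\theta\in X_r$ on $(0,T_0)$. It is discontinuous at $x_0$, so it is not in the space $W^{2-2/q,q}(\Omega)$, $q>5/2$, used in \cite{CG2,GC}. We do not decide whether uniqueness can fail for continuous $v^0$. We also leave open the case $s=1$, in which our mechanism is absent.\hfill$\square$
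\end{remark}

Section \ref{sec2} collects the auxiliary estimates. Section \ref{sec3} contains the construction and the proof of Theorem \ref{thm1}. Theorems \ref{thm2} and \ref{thm3} are proved in Sections \ref{sec4} and \ref{sec5}. An elementary property of one heat flow is checked in the Appendix.

\section{Notation and preliminary results}\label{sec2}

We write $B_a=B(0,a)$, and $r=|x|$ when dealing with radial functions. The heat kernel of $\R^3$, extended by zero to $t\le0$, is denoted by $G$. It is smooth away from $(0,0)$, and $|\partial_t^iD^jG|\le C\varrho^{-3-j-2i}$. For a function $g(t,x)$ we use the pointwise quantity
$$[g]=|g|+\varrho|\nabla g|,$$
which is invariant under parabolic dilations.

Let $G_\Omega$ be the Neumann heat kernel of $\Omega$. For $t\le T$ it satisfies the classical bounds
$$G_\Omega+\sqrt t\,(|\nabla_xG_\Omega|+|\nabla_yG_\Omega|)\le Ct^{-3/2}e^{-|x-y|^2/(Ct)};$$
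see for instance \cite[Lemma 2.2]{SWY}. On an interval $I=(t_0,t_0+\ell)$ we put
$$\cS g(t)=\int_{t_0}^t\!\int_\Omega G_\Omega(t-\tau,\cdot,y)\,g(\tau,y)\,dy\,d\tau,\qquad
\cT \mathbf g(t)=\int_{t_0}^t\!\int_\Omega \nabla_yG_\Omega(t-\tau,\cdot,y)\cdot\mathbf g(\tau,y)\,dy\,d\tau.$$
These functions solve the no-flux heat problem with zero initial value and right-hand sides $g$ and $-\nabla\cdot\mathbf g$. Young's inequality and the parabolic Hardy--Littlewood--Sobolev inequality give the following lemma.

\begin{lemma}\label{lemST}
Let $\ell\le T$, $1\le p\le\tilde p\le\infty$ and $\alpha=1/p-1/\tilde p$. With norms taken over $I\times\Omega$ and $C$ independent of $I$,
$$\|\cS g\|_{L^{\tilde p}}\le C\ell^{1-5\alpha/2}\|g\|_{L^p}\qquad\text{if }\alpha<2/5.$$
The operators $\nabla\cS$ and $\cT$ map $L^p$ into $L^{\tilde p}$ with norm at most $C\ell^{1/2-5\alpha/2}$ if $\alpha<1/5$, and also if $\alpha=1/5$ and $1<p<\tilde p<\infty$. The same bounds hold with the kernels replaced by their absolute values, and with $\Omega$ replaced by $\R^3$.
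\end{lemma}

\begin{lemma}\label{lemloc}
Let $X$ be a $C^1$ curve. Let $n\ge0$ be a classical solution of $\partial_tn-\Delta n+\nabla\cdot(n\mathbf b)=0$ in
$$\{(\tau,y):\ (t-\delta^2)_+\le\tau\le t,\ |y-X(\tau)|\le\delta\},$$
and suppose that $|\mathbf b(\tau,y)-X'(\tau)|\le K/\delta$ on this set. Then
$$n(t,X(t))\le C(K)\Big(\delta^{-3}\sup_\tau\int_{B(X(\tau),\delta)}n(\tau,y)\,dy+N_0\Big),$$
where $N_0=\sup_{B(X(0),\delta)}n(0,\cdot)$ if $t\le\delta^2$, and $N_0=0$ otherwise.
\end{lemma}

\begin{proof}
In the variables $(y-X(\tau))/\delta$ and $\tau/\delta^2$ the equation keeps its form, and the drift is bounded by $K$. The assertion is then the local $L^1$--$L^\infty$ estimate of De Giorgi and Moser, in the interior or up to the initial time; see \cite{AS} and \cite[Chapter III]{LSU}.
\end{proof}

\begin{lemma}\label{lempot}
In $\R^3$ the following hold.
\begin{enumerate}
\item If $|g|\le\varrho^{-2}$, then $\big[\int_0^te^{(t-\tau)\Delta}g(\tau)\,d\tau\big]\le C$.
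\item If $g=g(x)$ is radial and vanishes in $B_{R/2}$, then
$$|e^{\tau\Delta}g|\le \frac{C\|g\|_{L^1}}{R^2\sqrt\tau},\qquad |\nabla e^{\tau\Delta}g|\le C\min\Big\{\frac{\|g\|_{L^1}}{R^2\tau},\frac{\|g\|_{L^\infty}}{\sqrt\tau}\Big\}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|x|^{-2}$ is locally integrable, $e^{\sigma\Delta}(|x|^2+\tau)^{-1}\le C(|x|^2+\tau+\sigma)^{-1}$. Also $|\nabla G(\sigma,\cdot)|\le C\sigma^{-1/2}G(2\sigma,\cdot)$. So the potential in item 1 is bounded by $Ct/\varrho^2$, and its gradient by $C\sqrt t/\varrho^2$.

For item 2, any sphere meets a ball of radius $a$ in a set of area at most $4\pi a^2$. Hence the integral of $e^{-|x-y|^2/(8\tau)}$ over any sphere is at most $C\tau$. Now use polar coordinates and $\int|g(r)|\,dr\le CR^{-2}\|g\|_{L^1}$. The bound by $\|g\|_{L^\infty}$ is the usual one.
\end{proof}

\begin{lemma}\label{lemex}
Let $u^0\ge0$ and $v^0>0$, with $u^0,\ v^0-A\in C_c^\infty(\R^3)$. Then \eqref{E} has a unique classical solution on a maximal interval $[0,T_{\max})$ such that $u,v,\nabla v$ are bounded on compact subintervals. It is nonnegative, and it is radial if the data are. On compact subintervals $u$ has Gaussian decay in $x$, and the solution depends continuously on the data in $L^\infty\times W^{1,\infty}$. If $T_{\max}<\infty$, then $u$ is unbounded near $T_{\max}$.
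\end{lemma}

\begin{proof}
By Lemma \ref{lemST} with $p=\tilde p=\infty$, the Duhamel formulation, with $|u|^s$ in place of $u^s$, is a contraction in $L^\infty\times W^{1,\infty}$ for short times. Schauder estimates make the solution classical, and the maximum principle gives the signs. The decay is the Gaussian bound for linear equations with bounded drift. Finally, a bound on $u$ bounds $v$ in $W^{1,\infty}$, so the solution can be continued.
\end{proof}

\begin{lemma}[\cite{CG2}]\label{lemweak}
Assume \eqref{hyp}. For nonnegative data $(u^0,v^0)\in L^s(\Omega)\times W^{2-2/q,q}(\Omega)$, problem \eqref{P} has a weak solution.
\end{lemma}

\section{Non-uniqueness in the whole space}\label{sec3}

With $u=A^{-1/s}n$ and $v=A+z$, system \eqref{E} becomes
\begin{equation}\label{N}
\partial_tn-\Delta n=-\nabla\cdot(n\nabla z),\qquad \partial_tz-\Delta z=-F,\qquad F=n^s(1+z/A).
\end{equation}
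If $(n,z)$ is a solution, $\lambda>1$ and $k\in\mathbb Z$, then so is
$$n_k(t,x)=\lambda^{-2k/s}n(\lambda^{-2k}t,\lambda^{-k}x),\qquad z_k(t,x)=z(\lambda^{-2k}t,\lambda^{-k}x).$$
Its consumption term is $F_k=\lambda^{-2k}F(\lambda^{-2k}t,\lambda^{-k}x)$.

The data will be a sum of rescaled copies of one configuration. We call the copy at length scale $\lambda^{-k}$ \emph{stage} $k$. In its own units a stage has four parts:
\begin{itemize}
\item a dilute cloud of cells at $|x|\approx1$, whose consumption is negligible;
\item a \emph{ramp} in the signal, flat near the cloud and steep farther out, which carries any escaping cells to $|x|\approx R$;
\item a \emph{trap} at $|x|\approx R$, that is, a very high ridge of the signal which diffusion erases on a time scale of order one;
\item an \emph{offset}, that is, a fixed surplus of chemical.
\end{itemize}
Cells that reach the trap in time are compressed into a thin layer. Since $s>1$, they then consume more than the offset, and the stage leaves a deficit of chemical. Seen from the next larger stage, this deficit is a pit at the origin. It expels the cloud of that stage, which in turn reaches its trap in time. If there is no pit, the cloud arrives too late and the stage leaves no deficit. Both outcomes reproduce themselves, and there is no smallest stage to decide between them. The rest of this section makes this description rigorous.

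\subsection{The initial data}

Let $b=120s/(s-1)$ and fix an integer $m\ge b$. Fix the following smooth profiles.
\begin{itemize}
\item $\vartheta:\R\to[0,1]$ is nondecreasing, with $\vartheta=0$ on $(-\infty,1/4]$ and $\vartheta=1$ on $[1/2,\infty)$.
\item $U\ge0$ is radial and supported in $\{1/2\le|x|\le1\}$, and $\int U=1$.
\item $\psi=\Delta^m\Psi$, with $\Psi\in C_c^\infty(B_5)$ radial, satisfies $\psi=|x|^{14}$ in $B_4$. One obtains $\Psi$ by cutting off a multiple of $|x|^{14+2m}$.
\item $\phi=\varphi^{(2m)}$, with $\varphi\in C^\infty(\R)$ supported in $[-1,2]$, satisfies $\phi(y)=(1-y^2)\vartheta(y+5/4)$ for $y\le1$. One obtains $\varphi$ by integrating this function $2m$ times from $-\infty$ and cutting off in $[1,2]$.
\end{itemize}
Four large parameters $M,L,\Gamma,R\ge2$ will be chosen, in this order. \emph{Until Subsection \ref{sub35}, the constants $C,c>0$ depend only on $s$ and the profiles, and $R$ is assumed large in terms of $M,L,\Gamma$.} We set
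$$\lambda=R^4,\qquad B=R^b,\qquad A=B^2,\qquad \eps^s=M\Gamma R^{10-58s}.$$
Since $B^{(s-1)/2}=R^{60s}$, we have
\begin{equation}\label{eps}
\eps^s\big(\sqrt B/R^2\big)^{s-1}=M\Gamma\lambda^3.
\end{equation}
The ramp $P$, the trap $W$ and the offset $H$ are the solutions of the heat equation with initial values
$$P^0=(R/L)^{14}\psi(x/R),\qquad W^0=\frac{BR}{|x|}\,\phi(|x|-R),\qquad H^0=R^9U(x/R).$$
Note that $\int H^0=\lambda^3$.

Let $J\in\mathbb N$ and $\xi\in[-\Gamma,\Gamma]$. Put
$$(a_k,h_k)=(1,\Gamma)\ \text{ for }0\le k\le J,\qquad (a_{J+1},h_{J+1})=(0,\xi),$$
and $(a_k,h_k)=(0,0)$ for all other $k\in\mathbb Z$. We solve \eqref{N} with the smooth, radial, compactly supported data
\begin{equation}\label{data}
n^0(x)=\eps\sum_ka_k\lambda^{2k/s}U(\lambda^kx),\qquad z^0(x)=\sum_k\big(a_k(P^0+W^0)+h_kH^0\big)(\lambda^kx).
\end{equation}
The traps and offsets of different stages have disjoint supports, and $|P^0|\le C|x|^{14}1_{B_{5R}}$. Thus $|z^0|\le CB\le A/2$, and Lemma \ref{lemex} applies. All estimates below are uniform in $J$ and $\xi$.

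\begin{lemma}\label{lemPW}
The ramp and the trap have the following properties.
\begin{enumerate}
\item $|P|\le CR^{14}$, $|\nabla P|\le CR^{13}$ and $[P]\le C(\varrho/L)^{14}$. If $r\le R$ and $t\le1$, then $\partial_rP\ge14L^{-14}r^{13}-1/R$.
\item $|D^jW|\le CB(1+t)^{-m}$ for $j\le2$. If $|r-R|\ge R/4$ and $t\le R$, then $|W|+|\nabla W|\le t/B^2$.
\item $[P]+[W]\le C\varrho^{-3}$ for $\varrho\ge R^2/2$.
\item There is $\tau_0\in(0,1/2]$, depending only on $\phi$, such that for $t\le2\tau_0$
$$\begin{array}{ll}
\partial_rW\ge-1/R&\text{if }r\le R-1/4,\\
\partial_rW\le-B/4&\text{if }R+1/4\le r\le R+1/2,\\
\partial_r^2W\le-B&\text{if }|r-R|\le1/2.
\end{array}$$
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bounds in item 1 follow from $|\psi|\le C\min\{1,|x|^{14}\}$ and $|\nabla\psi|\le C\min\{1,|x|^{13}\}$. Next, $e^{t\Delta}|x|^{14}$ is a polynomial in $r^2$ and $t$ with nonnegative coefficients, so its radial derivative is at least $14r^{13}$. The difference $P^0-L^{-14}|x|^{14}$ vanishes in $B_{4R}$. For $r\le R$ and $t\le1$ it therefore contributes only $O(R^{13}e^{-cR^2})$ to $\nabla P$.

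We have $W^0=\Delta^m\Theta$, where $\Theta=BR\,\varphi(r-R)/r$. The derivatives of $\Theta$ up to order $2m+2$ are bounded by $CB$, and $\|\Theta\|_{L^1}\le CBR^2$. This gives the first bound in item 2. The second holds because $W^0$ is supported in $\{|r-R|\le2\}$, and because $CB^2e^{-cR^2/t}\le t/B^2$ for $t\le R$.

If $\varrho\ge R^2/2$, we put the operator $\Delta^m$ on the heat kernel and obtain
$$[P]\le CR^{14}(R/\varrho)^{2m+3},\qquad [W]\le CBR^2\varrho^{-2m-3}.$$
Item 3 follows, since $m\ge b>120$. Item 4 is proved in the Appendix.
\end{proof}

\subsection{Scale-invariant a priori estimates}

Define
$$Z=\{0\le t\le R,\ R/2\le|x|\le2R\},\qquad \mathcal D=\overline{\{t\ge0,\ R^{-2}\le\varrho\le R^2\}\setminus Z}.$$
Since $\lambda=R^4$, the parabolic dilations of $Z\cup\mathcal D$ by the powers of $\lambda$ cover all points $(t,x)\ne(0,0)$ with $t\ge0$. The dilations of $Z$ are pairwise disjoint. We shall prove that, for all $k\in\mathbb Z$,
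\begin{equation}\label{boot}
\begin{gathered}
F_k\le R^{-1}\varrho^{-2}\ \text{ in }\mathcal D,\qquad F_k\le B\ \text{ in }Z,\\
\int_{R/2\le|x|\le2R}F_k(t,x)\,dx\le R^{13}(1+t)^{-2}\quad\text{for }t\le R.
\end{gathered}
\end{equation}

In Lemmas \ref{lemz}--\ref{lemimp} we assume that \eqref{boot} holds up to some time $T'<T_{\max}$, that is, whenever $\lambda^{-2k}t\le T'$. Their conclusions refer to the same times, and $F$ is replaced by zero after $T'$. The \emph{consumption} and the \emph{deficit} of stage $k$ are
$$e_k=\lambda^{-3}\iint_ZF_k\,dx\,dt\ \ge 0,\qquad \sigma_k=e_k-h_k.$$
By \eqref{boot}, $|\sigma_k|\le2R$. The next lemma says that, up to a small error, the other stages affect the signal of stage $k$ only through the number $\sigma_{k+1}$.

\begin{lemma}\label{lemz}
For every $k$, in the region $R^{-2}/2\le\varrho\le2R^2$,
\begin{equation}\label{dec}
z_k=a_k(P+W)+g_k-\sigma_{k+1}G+y_k,\qquad [y_k]\le CR^{-1}(1+\varrho^{-4}),
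\end{equation}
where
\begin{equation}\label{g}
|g_k|+|\nabla g_k|\le CR^{12},\qquad\text{and}\qquad |g_k|+|\nabla g_k|\le t/B^2\ \text{ if }r\le R/4,\ t\le R.
\end{equation}
Consequently $|z|\le CB\le A/2$ and $\frac12n^s\le F\le\frac32n^s$ everywhere, and
\begin{equation}\label{drift}
|\nabla(z_k-a_kW)|\le CR^{13}\ \text{ if }\tfrac12R^{-2}\le\varrho\le2R^2,\qquad |\nabla z_k|\le CR\ \text{ if }\tfrac14\le\varrho\le1.
\end{equation}
\end{lemma}

\begin{proof}
Put
$$g_k=h_kH-\int_0^te^{(t-\tau)\Delta}(F_k1_Z)(\tau)\,d\tau.$$
The first term and its gradient are bounded by $CR^{10}$. By Lemma \ref{lempot} and \eqref{boot}, the second term is bounded by $C\int_0^RR^{11}\tau^{-1/2}d\tau\le CR^{12}$, and its gradient by
$$C\int_0^R\min\{R^{11}\tau^{-1},B\tau^{-1/2}\}\,d\tau\le CR^{11}\log R.$$
For $r\le R/4$ and $t\le R$, both terms and their gradients are at most $CB^2e^{-cR^2/t}$. This proves \eqref{g}.

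The function $g_k$ is the space-time convolution of $G$ with a measure supported in $Z$. This measure has total mass $-\sigma_k\lambda^3$ and total variation at most $2R\lambda^3$. The bounds on the derivatives of $G$ and the mean value theorem give
\begin{equation}\label{far}
[g_k]\le CR\lambda^3\varrho^{-3},\qquad [g_k+\sigma_k\lambda^3G]\le CR^2\lambda^3\varrho^{-4}\qquad\text{for }\varrho\ge R^2/2.
\end{equation}

Duhamel's formula reads
$$z_k(t,x)=\sum_{j\in\mathbb Z}\big(a_{k+j}(P+W)+g_{k+j}\big)(\lambda^{2j}t,\lambda^jx)-w(t,x),$$
where $w$ is the heat potential of the part of $F_k$ lying outside all dilations of $Z$. By \eqref{boot} and Lemma \ref{lempot}, $[w]\le C/R$. Now let $R^{-2}/2\le\varrho\le2R^2$.

If $j\le-1$, then $\lambda^j\varrho\le2R^{-2}$. By items 1 and 2 of Lemma \ref{lemPW} and by \eqref{g}, the $j$th term has $[\,\cdot\,]\le C\lambda^j\varrho$. These terms add up to at most $CR^{-2}$.

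If $j\ge1$, then $\lambda^j\varrho\ge R^2/2$. By item 3 of Lemma \ref{lemPW}, the ramps and traps with $j\ge1$ contribute at most $C\lambda^{-3}\varrho^{-3}$. By \eqref{far}, the terms $g_{k+j}$ with $j\ge2$ contribute at most $CR\lambda^{-3}\varrho^{-3}$. Finally, $\lambda^3G(\lambda^2t,\lambda x)=G(t,x)$, so \eqref{far} yields
$$\big[g_{k+1}(\lambda^2t,\lambda x)+\sigma_{k+1}G\big]\le CR^{-2}\varrho^{-4}.$$
This proves \eqref{dec}.

In the region considered, $\sigma_{k+1}G$, $y_k$ and their gradients are bounded by $CR^9$. They are bounded by $CR$ when $1/4\le\varrho\le1$. The remaining assertions follow from this, from \eqref{g} and from Lemma \ref{lemPW}.
\end{proof}

For fixed $k$ we write $n_k=n^\sharp+n^\flat$. Both terms are nonnegative solutions of the linear equation with drift $\nabla z_k$, and $n^\sharp(0)=a_k\eps U$. So $n^\sharp$ describes the cells of stage $k$, and $\int n^\sharp(t)\,dx=a_k\eps$. We shall often use the identity
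\begin{equation}\label{test}
\frac d{dt}\int n^\sharp\zeta\,dx=\int n^\sharp\,(\partial_t\zeta+\Delta\zeta+\nabla z_k\cdot\nabla\zeta)\,dx,
\end{equation}
which also holds for $n^\flat$.

\begin{lemma}\label{lemmass}
For $t\le\lambda$ we have $\int_{B_{\lambda/4}}n^\flat(t)\,dx\le C\eps/\lambda$.
\end{lemma}

\begin{proof}
Let
$$\zeta(x)=\exp\Big(-4\log\lambda\sum_{j\ge1}\vartheta(|x|/\lambda^j)\Big).$$
Then $\zeta=1$ in $B_{\lambda/4}$. For $j\ge1$, the cells of stage $k-j$ have mass at most $\eps\lambda^{3j}$ and start where $\zeta=\lambda^{-4j}$. The cells of stage $k+j$ have mass at most $\eps\lambda^{-(3-2/s)j}\le\eps\lambda^{-j}$. Hence $\int n^\flat(0)\zeta\le C\eps/\lambda$.

The gradient of $\zeta$ is supported in the annuli $\lambda^j/4\le|x|\le\lambda^j/2$, $j\ge1$. There, for $t\le\lambda$, the second bound in \eqref{drift}, applied to $z_{k-j}$, gives $|\nabla z_k|\le CR\lambda^{-j}$. Therefore
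$$|\Delta\zeta+\nabla z_k\cdot\nabla\zeta|\le CR\lambda^{-2}(\log\lambda)\,\zeta\le\zeta/\lambda.$$
Gronwall's lemma finishes the proof.
\end{proof}

For $t\le R$ define
$$\mu_k(t)=\frac1\eps\,\sup_{\tau\le t}\int_{R/4\le|x|\le3R}n_k(\tau,x)\,dx.$$
By Lemma \ref{lemmass}, $\mu_k\le2$.

\begin{lemma}\label{lemimp}
The inequalities \eqref{boot} hold with their right-hand sides halved. Moreover,
\begin{equation}\label{upper}
\int_{R/2\le|x|\le2R}F_k(t,x)\,dx\le CM\Gamma\lambda^3\,\frac{\mu_k(t)^s}{(1+t)^2}\qquad\text{for }t\le R.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Outside the trap.} Let $(t,x)\in\mathcal D$. We apply Lemma \ref{lemloc} with $X\equiv x$ and $\delta=R^{-13}$. At each point of the cylinder, either the time is at least $R/2$ or $|r-R|\ge R/4$. So $|\nabla W|\le C$ by item 2 of Lemma \ref{lemPW}, and $|\nabla z_k|\le C/\delta$ by \eqref{drift}.

The cylinder lies in $[0,\lambda]\times B_{\lambda/4}$, where the mass of $n_k$ is at most $2\eps$ at each time. On its initial face, if there is one, $n_k\le C\eps$. Hence $n_k(t,x)\le CR^{39}\eps$, and
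$$\varrho^2F_k\le CR^{4+39s}\eps^s=CM\Gamma R^{14-19s}\le\frac1{2R}.$$

\textbf{Step 2: Inside the trap.} Let $(t,x)\in Z$, and put
$$\Lambda=B(1+t)^{-m}+R^{26},\qquad\delta=\Lambda^{-1/2}.$$
Let $X$ solve $X'=a_k\nabla W(\tau,X)$ with $X(t)=x$. For $(t-\delta^2)_+\le\tau\le t$ we have $|\nabla W|+|D^2W|\le C\Lambda$. So $|X(\tau)-x|\le C$, and the balls $B(X(\tau),\delta)$ lie in $\{R/4\le r\le3R\}$, where $n_k(0)=0$. In these balls, \eqref{drift} gives
$$|\nabla z_k-X'|\le C\Lambda\delta+CR^{13}\le C/\delta.$$
Since $n_k$ is radial, the mass in each ball is at most $C(\delta/R)^2\eps\mu_k(t)$. Lemma \ref{lemloc} now yields
\begin{equation}\label{nZ}
n_k(t,x)\le C\sqrt\Lambda\,R^{-2}\eps\mu_k(t).
\end{equation}
As $\Lambda\le2B$, \eqref{eps} gives $F_k\le CM\Gamma R^{10}\sqrt B\le B/2$.

We now use \eqref{nZ} for the factor $n_k^{s-1}$ of $n_k^s$ and integrate the remaining factor. By \eqref{eps},
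$$\int_{R/2\le|x|\le2R}F_k\,dx\le CM\Gamma\lambda^3\,(\Lambda/B)^{(s-1)/2}\mu_k(t)^s.$$
By the choice of $b$ and $m$, for $t\le R$,
$$(\Lambda/B)^{(s-1)/2}\le C(1+t)^{-60s}+CR^{13(s-1)-60s}\le C(1+t)^{-2}.$$
This proves \eqref{upper}. Since $\lambda^3=R^{12}$ and $\mu_k\le2$, the last inequality in \eqref{boot} is improved as well.
\end{proof}

\begin{lemma}\label{lemglobal}
The solution is global, and \eqref{boot} holds for all times and all $k\in\mathbb Z$.
\end{lemma}

\begin{proof}
At $t=0$ we have $F_k=0$ in $Z$ and $F_k\le C\eps^s$ in $\mathcal D$, so \eqref{boot} holds. Let $T'$ be the supremum of the times up to which it holds, and suppose that $T'<T''<T_{\max}$. By continuity \eqref{boot} holds up to $T'$.

On $[0,T'']$ the function $F$ is bounded and has Gaussian decay in $x$. Hence \eqref{boot} holds up to $T''$ for all large $|k|$. The finitely many remaining inequalities concern continuous functions on compact sets, and by Lemma \ref{lemimp} they are strict up to $T'$. So they persist beyond $T'$, a contradiction.

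Thus \eqref{boot} holds up to $T_{\max}$. It gives $n^s\le2F\le C(R)/t$, and so $T_{\max}=\infty$.
\end{proof}

From now on $F$ is not truncated, and Lemmas \ref{lemz}--\ref{lemimp} hold with $T'=\infty$.

\subsection{Transmission from one stage to the next}

\begin{lemma}\label{lemoff}
If $a_k=0$ or $\sigma_{k+1}\le0$, then $e_k\le CM\Gamma/L$.
\end{lemma}

\begin{proof}
We claim that $\mu_k(L)\le C/L$. If $a_k=0$, this follows from Lemma \ref{lemmass}. Otherwise $\sigma_{k+1}\le0$, so $-\sigma_{k+1}\partial_rG\le0$. Then \eqref{dec}, \eqref{g} and Lemma \ref{lemPW} give
$$\partial_rz_k\le C/L\qquad\text{for }L/2\le r\le L,\quad t\le L.$$
Take $\zeta=\vartheta(r/(2L))$ in \eqref{test}. This function is nondecreasing in $r$, vanishes on the support of $U$, and equals $1$ for $r\ge L$. We obtain $\frac d{dt}\int n^\sharp\zeta\le C\eps/L^2$. Hence $\int_{r\ge L}n^\sharp\le C\eps/L$ for $t\le L$. Together with Lemma \ref{lemmass}, this proves the claim.

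Now \eqref{upper} gives
$$e_k\le CM\Gamma\Big(L^{-s}+\int_L^\infty(1+t)^{-2}dt\Big)\le CM\Gamma/L.\qedhere$$
\end{proof}

\begin{lemma}\label{lemon}
Let $\Gamma$ be large in terms of $L$. If $a_k=1$ and $\sigma_{k+1}\ge\Gamma$, then $e_k\ge cM\Gamma$.
\end{lemma}

\begin{proof}
Let $I=[\tau_0,2\tau_0]$. The integral of $n^\sharp$ over $I\times\R^3$ is $\eps\tau_0$. We show that at least half of it comes from a layer of thickness $CB^{-1/2}$.

\smallskip
\textbf{Step 1: The cells leave the ball $B_{R-1/2}$.} For $t\in I$ and $r\le R-1/4$ we have
\begin{equation}\label{out}
\partial_rz_k\ge\Gamma|\partial_rG|+L^{-14}r^{13}-1.
\end{equation}
To see this, use \eqref{dec} and items 1 and 4 of Lemma \ref{lemPW}. The term $\nabla y_k$ is $O(1/R)$, since $\varrho\ge\sqrt{\tau_0}$. By \eqref{g}, $|\nabla g_k|\le1/R$ for $r\le R/4$, while $|\nabla g_k|\le CR^{12}\le L^{-14}r^{13}$ for $r\ge R/4$.

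Define the radial function $\zeta$ by $\zeta(0)=0$ and $\zeta'(r)=(1+r)^{-2}\vartheta(R-r)$. Then $0\le\zeta\le1$ and $|\zeta''|\le C$. As a function of $x$, $\zeta$ is Lipschitz, belongs to $H^2_{\rm loc}$ and is constant for $r\ge R-1/4$. So it is admissible in \eqref{test}. By \eqref{out}, for $t\in I$,
$$\Delta\zeta+\nabla z_k\cdot\nabla\zeta=\zeta''+\zeta'\Big(\frac2r+\partial_rz_k\Big)\ge-C+\omega(\Gamma)\,1_{\{r\le R-1/2\}},$$
where
$$\omega(\Gamma)=\inf_{t\in I,\ r>0}\ \frac{2/r+\Gamma|\partial_rG(t,r)|+L^{-14}r^{13}}{(1+r)^2}.$$
For fixed $L$ we have $\omega(\Gamma)\to\infty$ as $\Gamma\to\infty$. Indeed, the first term of the numerator takes care of small $r$, the third of large $r$, and the second of any compact interval in between. Integrating \eqref{test} over $I$, we obtain for large $\Gamma$
$$\int_I\int_{r\le R-1/2}n^\sharp\,dx\,dt\le\frac{C\eps}{\omega(\Gamma)}\le\frac{\eps\tau_0}8.$$

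\textbf{Step 2: The cells do not cross the trap.} Take $\zeta=\vartheta(r-R)$. On the support of $\zeta'$ and for $t\le2\tau_0$, item 4 of Lemma \ref{lemPW} and \eqref{drift} give $2/r+\partial_rz_k\le-B/8$. Since $\zeta'\ge0$, we have $|\zeta''|^2\le2\|\zeta'''\|_{L^\infty}\zeta'$. Therefore
$$\Delta\zeta+\nabla z_k\cdot\nabla\zeta\le C\sqrt{\zeta'}-B\zeta'/8\le C/B.$$
Integrating \eqref{test} from $t=0$, we find
$$\int_I\int_{r\ge R+1/2}n^\sharp\,dx\,dt\le\frac{C\eps}B\le\frac{\eps\tau_0}8.$$

\textbf{Step 3: The trapped cells are compressed.} Let $\chi(r)\in[0,1]$ be a cutoff with bounded derivatives, equal to $1$ for $|r-R|\le R/4$ and to $0$ for $|r-R|\ge R/2$. Take $\zeta=\chi W$. By item 2 of Lemma \ref{lemPW}, the terms containing derivatives of $\chi$ are bounded by $1$. Using $\partial_tW=\Delta W$, \eqref{drift} and $R^{26}\le B$, we get for $t\in I$
\begin{align*}
\partial_t\zeta+\Delta\zeta+\nabla z_k\cdot\nabla\zeta&\ge\chi\big(2\Delta W+|\nabla W|^2-CR^{13}|\nabla W|\big)-1\\
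&\ge\tfrac12\chi|\nabla W|^2-CB.
\end{align*}
Since $|\zeta|\le CB$, identity \eqref{test} gives $\int_I\int\chi n^\sharp|\nabla W|^2\le CB\eps$. By Chebyshev's inequality and Steps 1 and 2, there is $C_1$, depending only on $s$ and the profiles, such that
$$\iint_En^\sharp\,dx\,dt\ge\frac{\eps\tau_0}2,\qquad E=\big\{t\in I,\ |r-R|\le1/2,\ |\partial_rW|\le C_1\sqrt B\big\}\subset Z.$$
As $\partial_r^2W\le-B$ for $|r-R|\le1/2$, each time section of $E$ is a shell of thickness at most $2C_1/\sqrt B$. So $|E|\le CR^2/\sqrt B$. H\"older's inequality and \eqref{eps} give
$$\lambda^3e_k\ge\frac12\iint_E(n^\sharp)^s\,dx\,dt\ge\frac12\Big(\frac{\eps\tau_0}2\Big)^s|E|^{1-s}\ge cM\Gamma\lambda^3.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{sub35}

Choose $M$ so that $cM\ge2$ in Lemma \ref{lemon}. Then choose $L$ so that $CM/L\le1$ in Lemma \ref{lemoff}. Next choose $\Gamma$ as Lemma \ref{lemon} requires, and finally $R$. From now on constants may depend on these parameters, but not on $J$ or $\xi$.

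For $0\le k\le J$ we have $\sigma_k=e_k-\Gamma$, so the two lemmas give
\begin{equation}\label{switch}
\sigma_{k+1}\le0\ \Longrightarrow\ \sigma_k\le0,\qquad\qquad\sigma_{k+1}\ge\Gamma\ \Longrightarrow\ \sigma_k\ge\Gamma.
\end{equation}
Since $a_{J+1}=0$, we also have $0\le e_{J+1}\le\Gamma$, and $\sigma_{J+1}=e_{J+1}-\xi$. If $\xi=\Gamma$, then $\sigma_{J+1}\le0$, and \eqref{switch} gives $\sigma_0\le0$. If $\xi=-\Gamma$, then $\sigma_{J+1}\ge\Gamma$, and \eqref{switch} gives $\sigma_0\ge\Gamma$.

For fixed $J$, the number $\sigma_0$ is a continuous function of $\xi$, by Lemma \ref{lemex}. So for every $\theta\in[0,1]$ and every $J$ we can choose $\xi\in[-\Gamma,\Gamma]$ with $\sigma_0=\theta\Gamma$. The corresponding solution $(n^J,z^J)$ satisfies
\begin{equation}\label{label}
\iint_ZF\,dx\,dt=(1+\theta)\Gamma\lambda^3.
\end{equation}

By \eqref{boot} and Lemma \ref{lemz},
$$n^J\le C\varrho^{-2/s},\qquad|z^J|\le A/2,\qquad|\nabla z^J|\le C\varrho^{-1}.$$
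The data \eqref{data} satisfy $|D^jn^0|\le C_j|x|^{-2/s-j}$ and $|D^jz^0|\le C_j|x|^{-j}$ for all $j$. We apply local parabolic estimates, up to $t=0$, to parabolic rescalings of the solution in $\{1/2\le\varrho\le2\}$; see \cite[Chapters III and IV]{LSU}. They bound first $n^J$ in a H\"older space, then $z^J$ in $C^{1+\alpha/2,2+\alpha}$, and then $n^J$ in $C^{1+\alpha/2,2+\alpha}$. This gives \eqref{bounds} uniformly in $J$ and $\theta$. It also gives a subsequence that converges in $C^{1,2}$ on compact subsets of $([0,\infty)\times\R^3)\setminus\{(0,0)\}$.

The limit solves \eqref{N}. The stages $k>J$, including the term with $\xi$, are supported in the ball of radius $5R\lambda^{-J-1}$. So the initial value of the limit is
$$\eps\sum_{k\ge0}\lambda^{2k/s}U(\lambda^kx),\qquad\sum_{k\ge0}(P^0+W^0+\Gamma H^0)(\lambda^kx),$$
which does not depend on $\theta$. The data converge to it in $L^s\times H^1$, because $(n^0)^s+|\nabla z^0|^2\le C|x|^{-2}$ and $|z^0|\le C$. Since $Z$ is compact and does not contain $(0,0)$, identity \eqref{label} passes to the limit. Hence different values of $\theta$ give different solutions. Returning to the variables $(u,v)$ completes the proof.\hfill$\square$

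\section{Proof of Theorem \ref{thm2}}\label{sec4}

We take $x_0=0$ and write $f$ for $f1_{\Omega_c}$. After a parabolic rescaling, the functions $u^0$ and $v^0-A$ of Theorem \ref{thm1} are supported in $B_{r_0/8}$. The restrictions of $u^0,v^0$ to $\Omega$ are our data. Let $(\bar u,\bar v)=(\bar u_\theta,\bar v_\theta)$. All constants below are independent of $\theta$.

\medskip
\noindent\textbf{Step 1: An approximate solution.}
In $\{|x|\ge r_0/7\}$, the bounded function $\bar u$ solves a linear parabolic equation with bounded coefficients and zero initial value. Compare it with
$$C\exp\big((\kappa^2+C\kappa+C)t-\kappa(|x|-r_0/7)\big)$$
and optimize in $\kappa>0$. This gives $\bar u\le Ce^{-c/t}$ for $|x|\ge r_0/6$ and $t\le1$. The same argument then applies to $\bar v-A$. Interpolating with \eqref{bounds}, we obtain
\begin{equation}\label{flat}
|\bar u|+|\nabla\bar u|+|\bar v-A|+|\nabla\bar v|\le Ce^{-c/t}\qquad\text{for }|x|\ge r_0/4,\ t\le1.
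\end{equation}

Let $v_f$ solve $\partial_tv_f-\Delta v_f=fv_f$ with the Neumann condition and $v_f(0)=A$. By Lemma \ref{lemST} and maximal regularity, $v_f\in X_q\subset C(\overline Q)$ and $\nabla v_f\in L^{2q}(Q)$. In $B_{r_0}$ the function $v_f-A$ solves the heat equation with zero initial value. So it is $O(e^{-c/t})$ in $B_{r_0/2}$, together with its derivatives.

Choose $\chi\in C_c^\infty(B_{r_0/2})$ with $0\le\chi\le1$ and $\chi=1$ in $B_{r_0/4}$. Set
$$\tilde u=\chi\bar u,\qquad\tilde v=\chi\bar v+(1-\chi)v_f.$$
This pair satisfies the initial and boundary conditions of \eqref{P}. It solves the two equations up to errors $E_1,E_2$, defined as right-hand side minus left-hand side. The errors are supported in $\{r_0/4\le|x|\le r_0/2\}$, and $|E_1|+|E_2|\le Ce^{-c/t}$ by \eqref{flat} and \eqref{bounds}.

\medskip
\noindent\textbf{Step 2: The correction.}
We look for $(u,v)=(\tilde u+\hat u,\tilde v+\hat v)$ on $(0,T_0)$, with $T_0\le\min\{1,T\}$, such that
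\begin{equation}\label{fix}
\hat u=\cT(u\nabla v-\tilde u\nabla\tilde v)+\cS E_1,\qquad\hat v=\cS\big(\tilde u^s\tilde v-|u|^sv+f\hat v+E_2\big).
\end{equation}
For $N\ge2$ we use the complete norms, over $(0,T_0)\times\Omega$,
\begin{gather*}
\|h\|_Y=\inf\big\{\alpha+\|g\|_{L^{2q}}:\ \alpha\ge0,\ |h|\le\alpha t^{-1/2}+g\big\},\\
\|(\hat u,\hat v)\|_N=\|t^{1/s-N}\hat u\|_{L^\infty}+\|t^{-N}\hat v\|_{L^\infty}+\|t^{-N}\nabla\hat v\|_Y.
\end{gather*}
If $\|(\hat u,\hat v)\|_N\le1$, then, with $C$ independent of $N$ and $T_0$,
\begin{equation}\label{typeI}
|u|\le Ct^{-1/s},\qquad|v|\le C,\qquad\|\nabla v\|_Y\le C.
\end{equation}
Suppose that two pairs satisfy \eqref{typeI} and that their difference has norm $d$. Then
\begin{gather*}
\|t^{1/s-N}(u_1\nabla v_1-u_2\nabla v_2)\|_Y\le Cd,\\
\big||u_1|^sv_1-|u_2|^sv_2\big|\le Cd\,t^{N-1},\qquad|f(v_1-v_2)|\le d\,t^N|f|.
\end{gather*}
For the terms bounded by powers of $t$, we use
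$$\int_0^t\tau^{N-1}d\tau=\frac{t^N}N,\qquad\int_0^t(t-\tau)^{-1/2}\tau^{\beta-1}d\tau\le C\beta^{-1/2}t^{\beta-1/2}\quad(\beta\ge1).$$
For the other terms, we bound the increasing time weight by its value at $t$ and apply Lemma \ref{lemST} to
$$\cT:L^{2q}\to L^\infty,\qquad\cS:L^q\to L^\infty,\qquad\nabla\cS:L^q\to L^{2q}.$$
It follows that the right-hand side of \eqref{fix} is Lipschitz for $\|\cdot\|_N$, with constant at most
\begin{equation}\label{lip}
C\big(N^{-1/2}+T_0^{1/2-5/(4q)}\big).
\end{equation}
The same estimate holds in $\R^3$ with $f=0$. We take $N$ large and then $T_0$ small, so that \eqref{lip} is at most $1/2$ in both cases and $\|(\cS E_1,\cS E_2)\|_N\le1/2$. Then \eqref{fix} has a solution in the unit ball.

\medskip
\noindent\textbf{Step 3: Properties of the solution.}
The source of $\hat v$ is in $L^q$, so $\hat v\in X_q$. The function $\hat u$ is bounded, and the argument of $\cT$ in \eqref{fix} is in $L^2$. Hence $\hat u\in L^2(H^1)\cap C(L^2)$ and $\partial_t\hat u\in L^2((H^1)')$.

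For positive times $u$ is an energy solution of a linear equation in divergence form. So $\int_\Omega u_-(t)\,dx$ is nonincreasing. Since $u_-\le|\hat u|\le t^{N-1/s}$, we conclude that $u\ge0$. Also $v\ge A/4$ if $T_0$ is small.

Near $(0,0)$, the function $\varrho^{-a}$ is in $L^p$ whenever $ap<5$, and $(1+2/s)p_s<5$. Thus \eqref{bounds} gives all the regularity required in Definition \ref{def}, including $u\nabla v\in L^{p_s}$. It also gives item 3 and, by dominated convergence, item 2. Hence $(u,v)$ is a weak solution on $(0,T_0)$.

Away from $t=0$ we have $v\in X_q$ and $u\nabla v\in L^{2q}$. The $L^p$ theory of the Neumann problem gives $\nabla u\in L^{2q}$ there. So $u\Delta v+\nabla u\cdot\nabla v\in L^q$, and $u\in X_q$ away from $t=0$. This is item 1.

If $T_0<T$, we have $(u,v)(T_0)\in L^\infty\times W^{2-2/q,q}$, and Lemma \ref{lemweak} continues the solution up to time $T$. We denote the result by $(u_\theta,v_\theta)$.

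\medskip
\noindent\textbf{Step 4: The solutions are different.}
Suppose that the solutions with indices $\theta$ and $\theta'$ coincide on $(0,\tau)$, where $\tau\le T_0$. Consider the difference $(\bar u_\theta-\bar u_{\theta'},\bar v_\theta-\bar v_{\theta'})$. In $B_{r_0/4}$ it is, up to sign, the difference of the two corrections. Outside $B_{r_0/4}$ it is controlled by \eqref{flat}. So its norm $\|\cdot\|_N$ over $(0,\tau)\times\R^3$ is a finite number $d$.

Both whole-space solutions satisfy \eqref{typeI}. Duhamel's formula for their difference and \eqref{lip} give $d\le d/2$. Hence they coincide on $(0,\tau)$, and then for all times by uniqueness in $L^\infty\times W^{1,\infty}$. By Theorem \ref{thm1}, $\theta=\theta'$.\hfill$\square$

\section{Uniqueness criterion}\label{sec5}

We again write $f$ for $f1_{\Omega_c}$, and we put $Q_t=(0,t)\times\Omega$. Constants may depend on the solutions under consideration. Weak solutions satisfy Duhamel's formula, as one sees by testing with Neumann eigenfunctions.

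\begin{lemma}\label{lemsmall}
Let $(u,v)$ be a weak solution with $u^s\in L^{5/2}(Q)$. Then, for all $t\in(0,T]$,
$$\operatorname*{ess\,sup}_{0<\tau<t}\ \tau\|u(\tau)\|_{L^\infty}^s\le C\|u^s\|_{L^{5/2}(Q_t)}.$$
\end{lemma}

\begin{proof}
We have $v=e^{t\Delta}v^0+\cS((f-u^s)v)$. By Lemma \ref{lemST}, $|\nabla v|\le Ct^{-1/2}+g$ with $g\in L^5(Q)$.

Let $p_0=5s/2$ and $p_1=sq$. Fix a finite $p_2>p_1$ with $1/p_2+1/(2q)<1/5$. Given $t$, let $I=(t-\ell,t)$ with $\ell=\kappa t$ and $\kappa\le1/2$. By Lemma \ref{lemST}, the map $h\mapsto\cT(h\nabla v)$ has norm at most
$$C\big(\sqrt\kappa+\|g\|_{L^5(I\times\Omega)}\big)$$
on each space $L^{p_i}(I\times\Omega)$. We fix $\kappa$, independently of $t$, so that this is at most $1/2$.

We use the normalized norms $|h|_p=\ell^{-5/(2p)}\|h\|_{L^p(I\times\Omega)}$. In these norms, Lemma \ref{lemST} bounds $\cS$ by $C\ell$, and it bounds $\nabla\cS$ and $\cT$ by $C\ell^{1/2}$. For $i=1,2,3$, let $\eta_i$ be a time cutoff that rises from $0$ to $1$ on the $i$th quarter of $I$, with $|\eta_i'|\le C/\ell$. Then
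\begin{equation}\label{cut}
\eta_iu=\cT(\eta_iu\nabla v)+\cS(\eta_i'u).
\end{equation}
Since $p_0>5/2$, we have $|\cS(\eta_i'u)|_p\le C|u|_{p_0}$ for all $p\in[p_0,\infty]$.

Regard \eqref{cut} with $i=1$ as a fixed point equation for $\eta_1u$. It is contractive in each of the three nested spaces $L^{p_i}$. Therefore
$$|\eta_1u|_{p_1}+|\eta_1u|_{p_2}\le C|u|_{p_0}=C\ell^{-1/s}\|u\|_{L^{p_0}(I\times\Omega)}.$$
In particular, $|\eta_2(f-u^s)v|_q\le C/\ell$. Now
$$\eta_2\nabla v=\nabla\cS(\eta_2'v)+\nabla\cS\big(\eta_2(f-u^s)v\big),$$
so $|\eta_2\nabla v|\le C\ell^{-1/2}(1+g_1)$ with $|g_1|_{2q}\le1$. Inserting these bounds in \eqref{cut} with $i=3$, and using the choice of $p_2$, we obtain
$$\|\eta_3u\|_{L^\infty}\le C|\eta_1u|_{p_2}+C|u|_{p_0}\le Ct^{-1/s}\|u\|_{L^{p_0}(Q_t)}.$$
Since $t$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Let $(u_1,v_1)$ and $(u_2,v_2)$ be weak solutions with the same data and with $u_i^s\in L^{5/2}(Q)$. Put
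$$S=u_1+u_2,\qquad D=u_1-u_2,\qquad V=\frac{v_1+v_2}2,\qquad w=\frac{v_1-v_2}2,\qquad\cH(t)=\int_\Omega\frac{D^2}S\,dx,$$
where $0/0=0$. By Lemma \ref{lemsmall},
\begin{equation}\label{om}
\|S(t)\|_{L^\infty}^s\le\omega(t)/t,
\end{equation}
with $\omega$ bounded and nondecreasing, and $\omega(t)\to0$ as $t\to0$. We use $\cH$ because its growth involves only the difference of the two drifts. This is an analogue of the relative entropy estimate for Fokker--Planck equations in \cite{BRS}.

\medskip
\noindent\textbf{Step 1: Estimate of the densities.}
We have
$$\|u_i\nabla v_i\|_{L^1}\le\|u_i\|_{L^\infty}^{1/2}\|u_i\|_{L^1}^{1/2}\|\nabla v_i\|_{L^2}\le Ct^{-1/(2s)}.$$
Since $D=\cT(u_1\nabla v_1-u_2\nabla v_2)$ and $|D|\le S$, it follows that
\begin{equation}\label{H0}
\cH(t)\le\|D(t)\|_{L^1}\le Ct^{2\beta},\qquad\beta=\frac{s-1}{4s}>0.
\end{equation}

Away from $t=0$ the functions $u_i$ are bounded. So there they belong to $L^2(H^1)$, with time derivative in $L^2((H^1)')$, and
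$$\partial_tS=\nabla\cdot(\nabla S-S\nabla V-D\nabla w),\qquad\partial_tD=\nabla\cdot(\nabla D-D\nabla V-S\nabla w).$$
For $\delta>0$ let $h=D/(S+\delta)$. Test the second equation with $2h$ and the first with $-h^2$. Since $|h|\le1$ and $0\le S-hD\le S$,
\begin{align*}
\frac d{dt}\int_\Omega\frac{D^2}{S+\delta}&=-2\int_\Omega(S+\delta)|\nabla h|^2+2\delta\int_\Omega h\nabla h\cdot\nabla V+2\int_\Omega(S-hD)\nabla h\cdot\nabla w\\
&\le\frac\delta2\int_\Omega|\nabla V|^2+\frac12\int_\Omega S|\nabla w|^2.
\end{align*}
We integrate from a positive time and let $\delta\to0$. Then we let that time tend to $0$, using \eqref{H0}. This gives
\begin{equation}\label{H1}
\cH(t)\le\frac12\int_0^t\|S\|_{L^\infty}\|\nabla w\|_{L^2}^2\,d\tau.
\end{equation}

\medskip
\noindent\textbf{Step 2: Estimate of the signals.}
The function $w$ vanishes at $t=0$ and solves
$$\partial_tw-\Delta w+u_1^sw=fw-\tfrac12(u_1^s-u_2^s)v_2.$$
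We test with $w$ and use
\begin{gather*}
\|u_1^s-u_2^s\|_{L^2}\le s\|S\|_{L^\infty}^{s-1/2}\cH^{1/2},\\
\int_\Omega|f|w^2\le\|f\|_{L^{5/2}}\|w\|_{L^{10/3}}^2\le\tfrac12\|\nabla w\|_{L^2}^2+C\big(1+\|f\|_{L^{5/2}}^{5/2}\big)\|w\|_{L^2}^2.
\end{gather*}
Gronwall's lemma yields
\begin{equation}\label{H2}
\|w(t)\|_{L^2}+\|\nabla w\|_{L^2(Q_t)}\le C\int_0^t\|S\|_{L^\infty}^{s-1/2}\cH^{1/2}\,d\tau.
\end{equation}

\medskip
\noindent\textbf{Step 3: Conclusion.}
For $t_1>0$ let $K=\sup_{t\le t_1}t^{-2\beta}\cH(t)$, which is finite by \eqref{H0}. By \eqref{om} and \eqref{H2},
$$\|\nabla w\|_{L^2(Q_t)}^2\le C\omega(t_1)^{2-1/s}K\,t^{2\beta+1/s}\qquad\text{for }t\le t_1.$$
Split the integral in \eqref{H1} over the intervals $(2^{-j-1}t,2^{-j}t)$, $j\ge0$. Then
$$\cH(t)\le C\omega(t_1)^2K\sum_{j\ge0}(2^{-j}t)^{2\beta}\le C\omega(t_1)^2K\,t^{2\beta}.$$
So $K\le C\omega(t_1)^2K$, and $K=0$ for small $t_1$.

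On $(t_1,T)$ the function $S$ is bounded. There \eqref{H1} and \eqref{H2} give $\cH(t)\le C\int_{t_1}^t\cH\,d\tau$. Hence $\cH\equiv0$, that is, $u_1=u_2$. By \eqref{H2}, also $v_1=v_2$.\hfill$\square$

\appendix
\section{The shape of the trap}

We prove item 4 of Lemma \ref{lemPW}. Let $\Phi(t,y)$ be the one-dimensional heat flow of $\phi$. We first show that, for small $t$,
\begin{equation}\label{A1}
\partial_y\Phi\ge|\Phi|\qquad\text{for all }y\le-1/2.
\end{equation}
Let $g=\phi'\pm\phi$. For $y\le0$ we have $g(y)\ge\big((1-y)^2-2\big)\vartheta(y+5/4)$. With $\delta=1/100$, this gives
$$g\ge0\ \text{ on }(-\infty,-\tfrac12+5\delta],\qquad g\ge\tfrac14\ \text{ on }[-\tfrac12-\delta,-\tfrac12].$$
Hence, for $y=-1/2-d$ with $d\ge0$,
$$\sqrt{4\pi t}\,\big(e^{t\partial_y^2}g\big)(y)\ge\frac\delta4e^{-(d+\delta)^2/(4t)}-\|g\|_{L^1}e^{-(d+5\delta)^2/(4t)}.$$
The right-hand side is positive for all $d\ge0$ as soon as $e^{6\delta^2/t}>4\|g\|_{L^1}/\delta$. This proves \eqref{A1}.

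Fix $\tau_0\le1/2$ so that, for $t\le2\tau_0$, \eqref{A1} holds and $\|\Phi(t)-\phi\|_{C^2(\R)}\le1/20$. The function $rW$ solves the one-dimensional heat equation on $r>0$ and vanishes at $r=0$. So
$$W(t,x)=\frac{BR}r\big(\Phi(t,r-R)-\Phi(t,-r-R)\big).$$
For $r\ge1$ and $t\le1$, the contribution of the second term and of its first two derivatives is $O(BRe^{-cR^2})$. Thus
$$\partial_rW=\frac{BR}r\Big(\partial_y\Phi-\frac\Phi r\Big)(t,r-R)+O(e^{-R}).$$
By \eqref{A1}, $\partial_rW\ge-1/R$ for $1\le r\le R-1/2$. For $r\le1$ the same bound follows from item 2 of Lemma \ref{lemPW}.

Finally, $\phi(y)=1-y^2$ for $|y|\le1/2$. So for $|r-R|\le1/2$ and large $R$,
$$|\partial_rW+2B(r-R)|\le B/10,\qquad|\partial_r^2W+2B|\le B/10.$$
These two inequalities give the remaining assertions.\hfill$\square$

\end{document}
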